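\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\oy}{\overline{y}}
\newcommand{\uy}{\underline{y}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Proof of the Stability and Scalability of Mode-Suppression in P2P Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mode-suppression is a chunk sharing policy for P2P networks that blocks the most frequent chunks whenever they lead the rarest chunk by at least $T$ copies. Reddyvari, Parag and Shakkottai proved that, in a random contact model with one permanent seed, the policy is stable for every peer arrival rate, every finite threshold $T\ge1$, and every file of at least two chunks. We give a short proof of this theorem. The lead of the most frequent chunk over the rarest one cannot grow once it is at least $T$, so a Lyapunov function does not have to control it. What remains is handled by a two-term function that has no constants to tune, and whose drift is bounded by one inequality with no partition of the state space. The proof covers every initial state. Under the same assumptions, the same estimates give an explicit bound on the stationary mean sojourn time that does not depend on the arrival rate.
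\end{abstract}

\section{Introduction}

A peer-to-peer (P2P) network distributes a file by cutting it into chunks, which the peers then copy from each other. Every arrival adds upload capacity as well as demand, so one might expect a single seed of fixed capacity to support any arrival rate. Whether it does depends on the rule that selects the chunk to be copied. Hajek and Zhu~\cite{HZ} showed that, when peers leave as soon as they finish, both random selection and rarest-first are unstable if the arrival rate exceeds the upload rate of the seed. One chunk becomes scarce, and the peers waiting for it accumulate.

Reddyvari, Parag and Shakkottai~\cite{RPS18,RPS19} proposed \emph{mode-suppression} (MS) as a remedy. Under MS, the most frequent chunks may not be transferred while they lead the rarest chunk by $T$ or more copies. The main theorem of~\cite{RPS19} states that MS is stable at all arrival rates. The policy takes one sentence to describe, but the proof takes several pages of case analysis. Our purpose is to give a proof without that case analysis.

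\subsection{Related Work on Stability Proofs}

Stability of MS was proved for $T=1$ in~\cite{RPS18}, and for every finite $T$ in~\cite[Theorem~10]{RPS19}. (Our comparisons refer to the arXiv version of that paper.) In the notation of the sections below, the latter proof uses the Lyapunov function
\begin{equation}\label{eq:old}
\sum_{j=1}^m(\oy-y_j)^2+C_1(n-\oy)+C_2\Big(M-\sum_{j=1}^m y_j\Big)^{+}.
\end{equation}
The state space is cut into three regions with the help of a fourth constant $\delta$, and each region is cut into three parts. Khan, Moharrami and Subramanian~\cite{KMS} later proved stability for a combination of rarest-first and probabilistic suppression, in a model with several swarms. Their Lyapunov function also penalizes differences between chunk counts.

Among other policies, Bilgen and Wagner~\cite{BW} proved that group suppression is stable for two chunks, and O\u{g}uz, Anantharam and Norros~\cite{OAN} proved that the common chunk policy is stable for any number of chunks. The Lyapunov function of~\cite{OAN} is the closest precedent for ours. It combines the total number of missing chunks with terms in which the population is discounted exponentially, for example by the count of a chunk. Our function has the same two-part structure, with a single rational term in place of the exponentials.

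\subsection{Main Results}

Our starting point is that MS balances the chunk counts on every sample path. The gap between the largest and smallest count never exceeds the larger of $T$ and its initial value (Lemma~\ref{lem:gap}). Balance is the design goal of MS, and it can be seen in the simulations of~\cite{RPS19}, but the proof there obtains it from the drift of the quadratic term in~\eqref{eq:old}. We have not seen the sample path bound used for this purpose. With it, stability follows from the function
\[
\#\{\text{missing chunks}\}+\frac{\#\{\text{empty peers}\}}{1+\#\{\text{nonempty peers}\}}.
\]
Theorem~\ref{thm:stability} has the same hypotheses as~\cite[Theorem~10]{RPS19}: at least two chunks, any finite threshold $T\ge1$, and any positive arrival and contact rates. Its only outside ingredient is the Foster-Lyapunov criterion. Table~\ref{tbl:comparison} compares the two proofs.

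\begin{table}[t]
\centering
\caption{Comparison of Stability Proofs}
\label{tbl:comparison}
\begin{tabular}{|l|c|c|}
\hline
 & Proof in~\cite{RPS19} & This paper\\ \hline\hline
Penalty on unequal counts & Quadratic & None\\ \hline
Constants to be tuned & $C_1,C_2,M,\delta$ & None\\ \hline
Partition of the state space & $3\times3$ regions & None\\ \hline
Statements before the theorem & 9 & 2\\ \hline
\end{tabular}
\end{table}

Under the same hypotheses, Theorem~\ref{thm:scaling} recovers the scaling result~\cite[Theorem~12]{RPS19}, with one explicit constant for all arrival rates. The argument in~\cite{RPS19} treats the empty peers by comparing their waiting time with that of the other peers, whereas we bound the whole population directly. This part is not needed for stability. We do not study the distributed variants of MS.

\section{System Model}\label{sec:model}

We use the model of~\cite{RPS19}. The file consists of the chunks $[m]=\{1,\dots,m\}$, where $m\ge2$. A permanent seed holds all of them. Peers arrive empty, as a Poisson process of rate $\lambda>0$, and each departs at the moment it obtains its last chunk. The \emph{profile} of a peer is the set of chunks that it holds.

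\subsection{Contact Processes}

At rate $U>0$, the seed acts as a source for a uniformly chosen peer. At rate $\mu>0$, each peer picks a source uniformly among all peers present, itself included. These clocks are independent Poisson processes. During a contact, at most one chunk is copied instantaneously from the source to the recipient.

\subsection{State Space}

A state is a vector $x=(x_S:S\subsetneq[m])$ of nonnegative integers, where $x_S$ counts the peers with profile $S$. We write $\cX$ for the set of states, $0$ for the empty state, and $X(t)$ for the state at time $t$. We use the following functions of $x$:
\begin{align*}
n&\triangleq\textstyle\sum_S x_S &&\text{(peers)},\\
b&\triangleq n-x_\emptyset &&\text{(nonempty peers)},\\
y_j&\triangleq\textstyle\sum_{S\ni j}x_S &&\text{(peers holding chunk $j$)},\\
w&\triangleq\textstyle\sum_{j}(n-y_j) &&\text{(missing chunks)}.
\end{align*}
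Let $\oy=\max_j y_j$ and $\uy=\min_j y_j$. Every peer misses some chunk, so $w\ge n$.

We call the system \emph{stable} if the time to reach $0$ has finite mean from every initial state in $\cX$. In that case the set $\cX^*$ of states reachable from $0$ is the only closed communicating class, and $X$ is positive recurrent on it. Consequently, there is a unique stationary distribution, and $X(t)$ converges to it in law from every initial state.

For an irreducible chain this is the same as positive recurrence, which is the definition in~\cite{RPS19}. We spell it out because, by Lemma~\ref{lem:gap}, the MS chain is not irreducible on all of $\cX$.

\subsection{State Transitions}

Let $e_S$ be the unit vector for the profile $S$, and put $e_{[m]}=0$. An arrival takes $x$ to $x+e_\emptyset$. A download of chunk $j\notin S$ by a peer with profile $S$ takes $x$ to
\[
\cT_{S,j}(x)\triangleq x-e_S+e_{S\cup\{j\}}.
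\]
It is a \emph{first download} if $S=\emptyset$, and a \emph{departure} if $|S|=m-1$. Since $m\ge2$, it cannot be both. A first download raises $b$ by one and preserves $n$. A departure lowers $b$ by one and preserves $x_\emptyset$. All other downloads preserve both $b$ and $x_\emptyset$.

The number $n-y_j$ of peers missing chunk $j$ behaves like a queue. It rises by one at an arrival, and falls by one at a download of $j$. No other transition changes it, since a departing peer was missing only the chunk that it has just received. In particular, $w$ rises by $m$ at each arrival and falls by one at each download.

\section{Mode-Suppression Policy}

Fix an integer threshold $T\ge1$. The suppressed set in state $x$ is
\[
D_T(x)\triangleq\{j\in[m]: y_j=\oy\ \text{ and }\ y_j\ge\uy+T\}.
\]
When a source with profile $B$ meets a recipient with profile $S$, the allowable chunks are those in $B\setminus(S\cup D_T(x))$, where $B=[m]$ for the seed. If there are any, one of them is chosen uniformly and transferred. Let $h(x,B,S)$ be their number. The generator $Q$ of $X$ then has $Q(x,x+e_\emptyset)=\lambda$ and
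\[
Q(x,\cT_{S,j}(x))=\frac{x_S}{n}\bigg(\frac{U}{h(x,[m],S)}+\sum_{B\ni j}\frac{\mu x_B}{h(x,B,S)}\bigg)
\]
for $x_S>0$ and $j\notin S\cup D_T(x)$. There are no other transitions.

\subsection{The Gap Between Chunk Counts}

\begin{lemma}\label{lem:gap}
For every integer $K\ge T$, the chain cannot leave the set
\[
\cX_K\triangleq\{x\in\cX:\oy-\uy\le K\}.
\]
On this set,
\begin{equation}\label{eq:b}
b\le m(\uy+K).
\end{equation}
\end{lemma}
\begin{IEEEproof}
A difference $y_i-y_k=(n-y_k)-(n-y_i)$ can increase only at a download of chunk $i$, and then by one. If $x\in\cX_K$ and this difference already equals $K$, then $y_i=\oy=\uy+K$, so chunk $i$ is suppressed. Hence no difference can pass $K$. Finally, $b\le\sum_j y_j\le m\oy\le m(\uy+K)$.
\end{IEEEproof}

\subsection{Bounds on the Transition Rates}

In state $x$, let $d$ be the total rate of downloads, $\alpha$ the rate of first downloads, and $\beta$ the rate of departures. All three vanish at $x=0$. Put $\nu\triangleq U+\mu$.

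\begin{lemma}\label{lem:rates}
In every state $x\ne0$,
\[
d\ge\frac{U+\mu\uy}{m},\qquad
\alpha\ge(U+\mu\uy)\frac{x_\emptyset}{n},\qquad
\beta\le\frac{\nu b^2}{n}.
\]
\end{lemma}
\begin{IEEEproof}
Fix a chunk $j$ with $y_j=\uy$. It is not suppressed, because $T\ge1$. A peer missing $j$ meets a source holding $j$ at rate $(U+\mu\uy)/n$, and each such contact produces a download of some chunk. The peers missing $j$ include all the empty peers, and they number $n-\uy\ge w/m\ge n/m$. This gives the first two bounds.

Only the $b$ nonempty peers can depart, and each of them meets a nonempty source at rate $(U+\mu b)/n$. Thus $\beta\le b(U+\mu b)/n\le\nu b^2/n$.
\end{IEEEproof}

The pigeonhole step $n-\uy\ge n/m$ is also used in~\cite{RPS19,OAN}.

\section{Stability Region of Mode-Suppression}

The drift of a function $V$ is $QV(x)=\sum_{x'\ne x}Q(x,x')(V(x')-V(x))$. We use the following standard result~\cite{MT,HZ}.

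\textbf{Foster-Lyapunov Criterion:} \emph{Consider an irreducible continuous time Markov chain on a countable set, with finitely many transitions out of each state. Suppose that $V\ge0$ has finite sublevel sets, and that $QV\le-1$ outside a finite set. Then the chain is positive recurrent. In particular, the mean time to go from any state to any other is finite.}

Our Lyapunov function is
\begin{equation}\label{eq:V}
V(x)\triangleq w+\frac{x_\emptyset}{b+1}.
\end{equation}
Its sublevel sets are finite, because $V\ge n$. The two terms correspond to the two ways in which the population can be large. If many peers are nonempty, then by~\eqref{eq:b} even the rarest chunk has many holders, and $w$ falls quickly. If there are few nonempty peers and many empty ones, then a single upload by the seed to an empty peer causes a large drop in the second term.

\begin{theorem}\label{thm:stability}
Let $m\ge2$, $\mu>0$, $U>0$, and let $T\ge1$ be any integer. Then mode-suppression is stable for every $\lambda>0$.
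\end{theorem}
\begin{IEEEproof}
Fix an initial state $x^0\ne0$, and choose $K\ge T$ with $x^0\in\cX_K$. The first term of $V$ has drift $m\lambda-d$. Three kinds of transition change the second term, and we bound their contributions at $x\ne0$ using Lemma~\ref{lem:rates}.
\begin{itemize}
\item An arrival raises it by $\frac1{b+1}$. Arrivals contribute at most $\lambda$.
\item A departure, which requires $b\ge1$, raises it by $\frac{x_\emptyset}{b(b+1)}$. Since $\beta\le\nu b^2/n$, departures contribute at most $\nu$.
\item A first download lowers it by
\[
\frac{x_\emptyset}{b+1}-\frac{x_\emptyset-1}{b+2}=\frac{n+1}{(b+1)(b+2)}.
\]
Since $\alpha\ge Ux_\emptyset/n$, first downloads contribute at most $-Ux_\emptyset/(b+2)^2$.
\end{itemize}
On $\cX_K$, Lemma~\ref{lem:rates} and~\eqref{eq:b} give $d\ge\frac{\mu}{m}\big(\frac bm-K\big)$. Therefore, for all nonzero $x\in\cX_K$,
\begin{equation}\label{eq:drift}
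QV(x)\le(m+1)\lambda+\nu+\frac{\mu K}{m}-\frac{\mu b}{m^2}-\frac{Ux_\emptyset}{(b+2)^2}.
\end{equation}
The right side can exceed $-1$ for only finitely many values of $b$, and for each of these, for only finitely many values of $x_\emptyset$. As $n=b+x_\emptyset$, we have $QV\le-1$ outside a finite subset of $\cX_K$.

It remains to arrange irreducibility. Every state leads to $0$, since $d>0$ when $x\ne0$ and each download lowers $w$. Add a transition of rate one from $0$ to $x^0$. This changes the drift only at $0$, and it does not affect the time to reach $0$ from $x^0$. In the modified chain, the states reachable from $0$ form an irreducible class that contains $x^0$ and, by Lemma~\ref{lem:gap}, lies in $\cX_K$. The Foster-Lyapunov criterion applies to this class, so the time to reach $0$ from $x^0$ has finite mean.
\end{IEEEproof}

\section{Scaling of Swarm Size and Sojourn Time}

In this section, $\Prob$ and $\E$ refer to the stationary distribution. It is supported on $\cX^*$, which is contained in $\cX_T$ by Lemma~\ref{lem:gap}. Let $L=\E[n]$ be the mean swarm size. By Little's law, the mean sojourn time is $W=L/\lambda$. As in~\cite{RPS19}, we pass from drifts to means by the following result~\cite{ZH}.

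\textbf{Kingman Moment Bound:} \emph{Consider an irreducible, positive recurrent, continuous time Markov chain on a countable set. If $G,f,g$ are nonnegative functions with $QG\le-f+g$ in every state, then $\E[f]\le\E[g]$.}

\begin{lemma}\label{lem:means}
In the stationary regime, $\E[d]\le m\lambda$ and $\E\big[\frac1{n+1}\big]\le\frac\nu\lambda$.
\end{lemma}
\begin{IEEEproof}
The first claim is the moment bound applied to $Qw=m\lambda-d$. For the second, Lemma~\ref{lem:rates} gives $\beta\le\nu n$. Balancing the probability flow between $\{n\le k\}$ and its complement, we get
\[
\lambda\Prob(n=k)\le\nu(k+1)\Prob(n=k+1).
\]
Divide by $\lambda(k+1)$ and sum over $k\ge0$.
\end{IEEEproof}

\begin{theorem}\label{thm:scaling}
Under the hypotheses of Theorem~\ref{thm:stability}, let
\[
c\triangleq\min\Big\{\frac\mu m,\frac{U}{mT+2}\Big\},\qquad C\triangleq\frac{85\,m^2(U+\mu)}{c^2}.
\]
Then $L\le C\lambda$ and $W\le C$ for every $\lambda>0$.
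\end{theorem}
\begin{IEEEproof}
Let $x\in\cX_T$ be nonzero. By~\eqref{eq:b} we have $c(b+2)\le U+\mu\uy$, so Lemma~\ref{lem:rates} gives
\begin{equation}\label{eq:c}
b+1\le\frac{md}{c},\qquad \alpha\ge c(b+2)\Big(1-\frac bn\Big).
\end{equation}
We use a quadratic analogue of the second term of~\eqref{eq:V},
\[
G(x)\triangleq\frac{(n+a)^2}{b+1},\qquad a\triangleq\frac{6\lambda}{c}.
\]
The same three kinds of transition contribute to its drift.
\begin{itemize}
\item Arrivals contribute
\[
\lambda\,\frac{2(n+a)+1}{b+1}\le\frac{3\lambda}{n+a}\,G\le\frac c2\,G.
\]
\item A departure raises $G$ by at most $\frac{(n+a)^2}{b(b+1)}$, so departures contribute at most $\nu(n+a)^2/n$.
\item By~\eqref{eq:c}, first downloads contribute
\[
-\frac{\alpha G}{b+2}\le-c\Big(1-\frac bn\Big)G\le-cG+c\,\frac{(n+a)^2}{n}.
\]
\end{itemize}
Since $c\le\nu$ and $(n+a)^2/n\le2n+4a^2/(n+1)$, adding these yields
\[
QG\le-\frac c2\,G+4\nu n+\frac{8\nu a^2}{n+1}.
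\]
The inequality of arithmetic and geometric means, together with~\eqref{eq:c}, gives
\[
5\nu n\le\frac{cn^2}{2(b+1)}+\frac{25\nu^2(b+1)}{2c}\le\frac c2\,G+\frac{25m\nu^2}{2c^2}\,d.
\]
Hence
\begin{equation}\label{eq:driftG}
QG\le-\nu n+\lambda+\frac{25m\nu^2}{2c^2}\,d+\frac{8\nu a^2}{n+1}.
\end{equation}
We have added the term $\lambda$ so that~\eqref{eq:driftG} also holds at $x=0$, where $QG=\lambda(2a+1)=\lambda+ca^2/3$. The moment bound on $\cX^*$ and Lemma~\ref{lem:means} now give
\[
\nu L\le\lambda+\Big(\frac{25m^2}{2}+288\Big)\frac{\nu^2}{c^2}\,\lambda\le\frac{85\,m^2\nu^2}{c^2}\,\lambda,
\]
where the last step uses $c\le\nu$ and $m\ge2$. Thus $L\le C\lambda$, and $W=L/\lambda\le C$.
\end{IEEEproof}

\section{Conclusion}

Mode-suppression keeps the chunk counts within a fixed distance of each other on every sample path, and this reduces its stability to the single inequality~\eqref{eq:drift}. The policy entered our proofs only through Lemmas~\ref{lem:gap} and~\ref{lem:rates}, and neither lemma uses the fact that the allowable chunk is chosen uniformly. Both theorems therefore hold, with the same constant $C$, for any Markov rule that transfers an allowable chunk whenever there is one, and nothing otherwise. Choosing the rarest allowable chunk is one example. The argument does need strict suppression based on exact counts. It does not cover the probabilistic suppression of~\cite{KMS} or the sampled variants of~\cite{RPS19}, for which the gap has no such deterministic bound.

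\end{document}
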